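# Learning Bounded-Degree LWF Chain Graphs: a Nearly Tight Trade-off between Parallel Rounds and Independence Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stable PC-like algorithm of Javidian, Valtorta and Jamshidi learns an LWF chain graph with $n$ vertices and maximum degree $k$ from $O(n^{k+2})$ conditional independence tests, which can be run in $k+2$ parallel rounds. We determine, up to a factor $O(n)$, how many tests are needed with fewer rounds. We assume faithfulness and exact tests, and allow conditioning sets of any size. For fixed $k$ and $1\le r\le k-2$, every algorithm with $r$ rounds needs $\Omega(n^{k-r+1})$ tests in the worst case, even if it is randomized, and $O(n^{k-r+2})$ tests suffice. For $r\le\lceil k/2\rceil$ the upper bound is attained by an order independent algorithm. The trade-off arises from mixing the two edge types: directed acyclic graphs and undirected graphs of degree $k$ can be learned with $O(n^2)$ tests in two rounds.

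## 1. Introduction

Chain graphs (CGs) are graphical models in which directed and undirected edges occur together. Under the interpretation of Lauritzen and Wermuth (1989) and Frydenberg (1990), they include both Bayesian networks, which use directed acyclic graphs (DAGs), and Markov networks. A *constraint-based* algorithm recovers such an LWF CG from conditional independence tests.

Four algorithms for this task are closest to our work: (1) the recovery algorithm of Studený (1997), (2) the decomposition algorithm LCD (Ma et al., 2008), (3) the stable PC-like algorithm SPC4LWF (Javidian et al., 2020a), and (4) the Markov blanket algorithm MbLWF (Javidian et al., 2020b). The bound for SPC4LWF is $O(n^{k+2})$ tests. The bounds for LCD and MbLWF depend on the moral graph, which can have cliques of linear size even when $k$ is constant.

Following Colombo and Maathuis (2014), SPC4LWF freezes its adjacency sets at each level. This makes its skeleton order independent, and it lets all tests of a level run at once. Its authors propose this parallelism as the way to scale up chain graph learning. We ask how far any parallel algorithm can go.

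Known lower bounds do not answer this question. For DAGs of in-degree $d$, Mokhtarian et al. (2021) prove a bound of $\Omega(n^2+nd2^d)$ and nearly match it. Franquesa Monés et al. (2026) prove a bound exponential in the size of the largest undirected clique of the essential graph. In neither bound does the exponent of $n$ grow. Korhonen et al. (2024) obtain $n^{\Omega(k)}$ for undirected graphs, but only when conditioning sets are small. Choo and Shiragur (2023) study rounds of interventions, with the observational equivalence class already known.

We make four contributions. All assume faithfulness and exact tests, and the asymptotic bounds are for fixed $k$.

**(1)** For $1\le r\le k-2$, every $r$-round algorithm needs $\Omega(n^{k-r+1})$ tests, however large its conditioning sets are (Section 3).

**(2)** Any separating sets found during skeleton recovery already determine the complexes, so complex recovery needs no tests of its own (Section 4.1).

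**(3)** For $r\le\lceil k/2\rceil$, an order independent algorithm uses $r$ rounds and $O(n^{k-r+2})$ tests (Section 4.2). It can roughly halve both the exponent and the number of rounds of SPC4LWF, at the price of large conditioning sets.

**(4)** A second algorithm, which need not be order independent, attains the same bound for all $r\le k-2$ (Section 4.3). Together with (1), this determines to within one the number of rounds needed to learn with $O(n^c)$ tests, for each integer $4\le c\le k$ (Section 5).

## 2. Definitions and Concepts

Our terminology follows Lauritzen (1996). A CG $G$ on a set $V$ of $n$ vertices has directed and undirected edges and no partially directed cycle. We write $pa(v)$ and $ch(v)$ for the parents and children of $v$. The *boundary* $bd(v)$ consists of its parents and its undirected neighbors, and $ad(v)=bd(v)\cup ch(v)$. The *degree* of $v$ is $|ad(v)|$.

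The *chain components* are the connected components formed by the undirected edges. For a component $C$, $pa(C)$ is the set of parents of its vertices. We number the components so that every arrow points to a higher number. The *rank* $\rho(v)$ is the number of the component of $v$. Ranks are used only in the analysis.

A set is *ancestral* if it contains the boundary of each of its vertices. Such a set is a union of components. $An(X)$ is the smallest ancestral set containing $X$. For ancestral $A$, the *moral graph* $M(A)$ has vertex set $A$. It joins two vertices if they are adjacent in $G$, or if both are parents of one component contained in $A$.

We write $u\perp v\mid S$ if $S$ separates $u$ from $v$ in $M(An(S\cup\{u,v\}))$. Adjacent vertices are never separated. Moral graphs grow with $A$, which gives two standard facts.

**(F1)** If an ancestral set $A$ contains $S\cup\{u,v\}$ and $S$ separates $u$ from $v$ in $M(A)$, then $u\perp v\mid S$.

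**(F2)** If $u,v$ are nonadjacent and $\rho(v)\le\rho(u)$, then $u\perp v\mid bd(u)$. To see this, take $A=\{x:\rho(x)\le\rho(u)\}$ in (F1).

A *complex* is an induced subgraph $u\to w_1-\cdots-w_t\leftarrow v$ with $t\ge1$. The *pattern* of $G$ is its skeleton with only the arrows of complexes directed. Two CGs are Markov equivalent exactly when their patterns agree (Frydenberg, 1990).

A *test* asks whether $u\perp v\mid S$, and its *order* is $|S|$. This is an exact conditional independence test for a distribution faithful to $G$. Every CG has a faithful Gaussian distribution (Peña, 2011).

An *$r$-round algorithm* knows $V$ and the degree bound $k$. It submits at most $r$ batches of tests, and each batch may depend on the answers to earlier batches. Its cost is the worst-case total number of tests. It is *order independent* if, for every assignment of answers to tests, right or wrong, renaming the variables only renames the output.

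## 3. A Lower Bound for Learning LWF CGs in Parallel

In this section we construct CGs of bounded degree that can only be uncovered one layer per round. The proof of the following theorem is in Appendix A.

**Theorem 1.** *Fix $k$ and $1\le r\le k-2$. Suppose a randomized $r$-round algorithm finds the skeleton of every CG of degree at most $k$ with probability at least $2/3$.*

*(a) Its cost is $\Omega(n^{k-r+1})$. This holds even if it only has to handle graphs with $|bd(v)|\le k-r+1$ and $|ch(v)|\le r$ for all $v$.*

*(b) If $r=1$, its cost is $\Omega(n^{k+1})$.*

Take any CG on a set $P$. Add a new chain component with $|P|$ vertices, and give each vertex of $P$ its own child in it. We call this component a *mask*. It raises each old degree by only one. However, any test that mentions a vertex of the mask sees $P$ as a clique. The mask occupies half of the vertices, so an algorithm that has not located it can rarely avoid it with a large conditioning set. Small conditioning sets rarely separate anything.

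We stack masks, choosing each one independently, and hide a single edge under all of them. Exposing one layer per round is a familiar plan for parallel lower bounds (Karp et al., 1988; Balkanski and Singer, 2018). Hiding an edge by random relabeling is used by Korhonen et al. (2024). The new ingredient is the mask, which trades one unit of degree for one round.

Masks require both edge types. In a DAG or an undirected graph of degree $k$, the moral graph $M(V)$ has degree at most $k^2$. One round finds it. A second round tests each of its edges against all subsets of the two neighborhoods, as in Margaritis and Thrun (1999). This takes $O(n^2)$ tests for fixed $k$.

## 4. Peeling Algorithms for Learning LWF CGs

In this section we match Theorem 1 up to a factor $O(n)$. Proofs are in Appendices B and C.

### 4.1 Complex Recovery without Further Tests

Given the answers to some tests, let $H$ join each pair that was never declared independent. For every other pair, let $S_{uv}$ be the union of all separating sets found for it. An induced path of $H$ with at least three vertices and ends $u,v$ is *free* if none of its inner vertices lies in $S_{uv}$. A free path is *minimal* if no proper subpath is free.

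**Output rule.** Return $H$, with the two end edges of every minimal free path directed inward. Mark an edge as ambiguous if it receives both directions.

This extends the usual separating-set rule for unshielded colliders. Using all the sets found, in the spirit of Ramsey et al. (2006), avoids any choice among them.

**Theorem 2.** *If all answers are correct and every nonadjacent pair of $G$ has been separated at least once, the output rule returns the pattern of $G$.*

### 4.2 Order Independent Peeling

Both of our algorithms run all tests of order at most $k-r$ in the first round. A vertex with at least $r$ children has a boundary of size at most $k-r$. By (F2), these tests separate it from all nonadjacent vertices of no larger rank. It remains to achieve the following.

**(∗)** Every vertex $y$ with at most $r-1$ children is separated from every vertex not adjacent to it.

For $W\subseteq V\setminus\{y\}$, define
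$$Mb_y(W)=\{v\in W:\ y\not\perp v\mid W\setminus\{v\}\}.$$
This is total conditioning (Pellet and Elisseeff, 2008), and it takes one round of $|W|$ tests. Mokhtarian et al. (2021) update such sets while removing the vertices of a DAG one after another. We instead let every vertex remove its own children, with all vertices working at once.

> **Algorithm 1: Order independent peeling**
>
> 1. In round 1, run all tests of order at most $k-r$. For each $y$, compute $\mathcal N_1(y)=\{Mb_y(V\setminus\{y\})\}$.
> 2. In round $i=2,\dots,r$, compute for each $y$
> $$\mathcal N_i(y)=\{Mb_y(N\setminus\{x\}):N\in\mathcal N_{i-1}(y),\ x\in N\}.$$
> 3. Apply the output rule.

**Theorem 3.** *Let $1\le r\le k+1$. Algorithm 1 is order independent and makes $O(n^{k-r+2}+n^{r+1})$ tests, whatever the answers. If the answers are correct for a CG of degree at most $k$, it returns the pattern of that CG.*

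**Example 1 (Peeling two children).** Let $G$ have the edges $y\to c-e\leftarrow a$, $e\to w$ and $y\to d\leftarrow w$. Round 1 gives $y$ the set $\{a,c,d,w\}$. Removing $c$ from this set separates nothing. Removing $d$ gives $y\perp w\mid\{a,c\}$ and leaves $\{a,c\}$. Removing $c$ in the next round gives $y\perp a$.

### 4.3 Peeling with Fewer Tests

Algorithm 1 guesses the children, which becomes its main cost when $r>\lceil k/2\rceil$. We now identify them instead.

Fix $y$ and a set $N\subseteq V\setminus\{y\}$, and write $N^+=N\cup\{y\}$. Call $X\subseteq N$ *effective* if $Mb_y(N\setminus X)\ne N\setminus X$. For the sets $N$ that arise, every inclusion-minimal effective set consists of children of $y$. Effective sets of size at most two can be found in one round. The main step is to find larger ones in three rounds without enumerating them. In both cases we remove at least one child per round spent.

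We need two tools. For $v\notin N^+$, let
$$D(v)=\{v\}\cup\{x\in V\setminus\{v\}:\ v\not\perp x\mid N^+\setminus\{x\}\}.$$
For $w\in N$, let $\mathcal D(w)$ be the family of inclusion-minimal members of $\{D(v):v\notin N^+,\ w\in D(v)\}$.

We also fix a *universal family* $\mathcal U$ of subsets of $V$ (see Naor et al., 1995): for any two disjoint sets of size at most $k$, some member contains the first and misses the second. There are at most $(n+1)^{2k}$ such pairs, and a uniformly random subset serves a given pair with probability at least $4^{-k}$. By the union bound, we may take $|\mathcal U|\le\lceil 2k4^k\ln(n+1)\rceil$.

> **Algorithm 2: Peeling by effective sets**
>
> In round 1, run all tests of order at most $k-r$. For each $y$, set $N=Mb_y(V\setminus\{y\})$. Then, for all $y$ in parallel, repeat the following *stage*. Each step takes one round.
>
> 1. Compute $Mb_y(N\cap U)$ for all $U\in\mathcal U$, and $D(v)$ for all $v\notin N^+$. Compute $Mb_y(N\setminus X)$ for all $X\subseteq N$ with $|X|\le2$. If some such $X$ is effective, choose a minimal one, replace $N$ by $Mb_y(N\setminus X)$, and start a new stage.
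> 2. For every $w\in N$ with $|\mathcal D(w)|\le k$, every $\mathcal E\subseteq\mathcal D(w)$ and every $U\in\mathcal U$, put $W=\big(N\cap(U\cup\bigcup\mathcal E)\big)\setminus\{w\}$ and compute
> $$X(w,W)=\{x\in N\setminus\{w\}:\ y\not\perp w\mid W\cup\{x\}\}.$$
> 3. For every $X(w,W)$ of size at most $k$ and every subset $X$ of it, compute $Mb_y(N\setminus X)$. If some such $X$ is effective, choose a minimal one, replace $N$ by $Mb_y(N\setminus X)$, and start a new stage. Otherwise stop working on $y$.
>
> Stop after $r$ rounds in total and apply the output rule.

**Theorem 4.** *Let $1\le r\le k+1$. If the answers are correct for a CG of degree at most $k$, Algorithm 2 returns its pattern. With an absolute implied constant, the number of tests is*
$$O\big(n^{k-r+2}+kn^4+k^2\,16^k\,n^3\log n\big).$$

## 5. Comparison of the Bounds

Table 1 collects the bounds for fixed $k$.

| Algorithm | Rounds | Tests | Order independent |
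|---|---|---|---|
| SPC4LWF | at most $k+2$ | $O(n^{k+2})$ | skeleton |
| Algorithm 1 | $r\le\lceil k/2\rceil$ | $O(n^{k-r+2})$ | skeleton and complexes |
| Algorithm 2 | $r\le k-2$ | $O(n^{k-r+2})$ | not claimed |
| Any algorithm | $r\le k-2$ | $\Omega(n^{k-r+1})$ | not required |

*Table 1: Rounds and tests for LWF CGs of degree at most $k$.*

**Corollary 5.** *(a) Fix integers $4\le c\le k$. The least number of rounds in which CGs of degree at most $k$ can be learned with $O(n^c)$ tests is $k-c+1$ or $k-c+2$.*

*(b) Fix $b\ge3$ and $h\ge1$, and consider CGs with $|bd(v)|\le b$ and $|ch(v)|\le h$ for all $v$. One round suffices with $O(n^{b+2})$ tests. With $h$ rounds, $\Omega(n^b)$ tests are still necessary. With $h+1$ rounds, $O(n^4)$ tests suffice.*

*Proof.* For (a), apply Theorem 4 with $r=k-c+2$ and, if $c<k$, Theorem 1 with $r=k-c$.

In (b), the first claim follows from (F2) and Theorem 2. The second is Theorem 1(a) with $r=h$ and $k=b+h-1$. For the third, run Algorithm 2 with $k=b+h$ and $r=h+1$, omitting the low-order tests of round 1. The proof of (∗) does not use them, and (∗) now covers every vertex. ∎

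Thus a single extra round can save an arbitrarily large power of $n$. Also, any algorithm whose exponent does not depend on $k$ must use as many rounds as SPC4LWF, up to an additive constant.

The results have three limitations.

- For $r=1$ the optimal cost is $\Theta(n^{k+1})$, but for $2\le r\le k-2$ a gap of a factor $n$ remains.
- We do not know whether an order independent algorithm attains $O(n^{k-r+2})$ for all $\lceil k/2\rceil<r\le k-2$.
- We count tests, not samples or running time. Our algorithms use large conditioning sets, which the bound of Korhonen et al. (2024) shows to be necessary for an exponent independent of $k$. A direct implementation of the output rule may examine exponentially many paths. The polynomial-time complex recovery of Ma et al. (2008) can replace it at the cost of one more round.

## Appendix A. Proof of Theorem 1

Put $b=k-r+1\ge3$. Constants in this appendix depend only on $b$ and $r$.

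Call an undirected graph *$\lambda$-tight* if, for every two vertices $u,v$, there is a family of vertex sets such that:

- every set separating $u$ from $v$ contains a member of the family;
- no member has size less than $b$, and at most $\lambda^z$ members have size $z$.

**Lemma 6.** *Let $J$ be $\lambda$-tight. Embed it by a uniformly random injection into a set $R$ of size $\nu\ge2|V(J)|$. For any fixed test $(u,v,S)$ within $R$, the probability that $S\cup\{u,v\}$ lies in the copy of $J$ and $S$ separates $u$ from $v$ there is $O_{b,\lambda}(\nu^{-b})$.*

*Proof.* Extend $V(J)$ by dummy positions to size $\nu$, and use a random bijection. Condition on the positions of $u$ and $v$, which we may assume lie in $J$. Then $S$ is a uniform subset of size $s=|S|$ of the other $\nu-2$ positions. At most half of them lie in $J$, so $S$ lies in $J$ with probability at most $2^{-s}$.

A member of size $z\le s$ is contained in $S$ with probability at most $(s/(\nu-2))^z$. Given this, the rest of $S$ lies in $J$ with probability at most $2^{z-s}$. The probability in the lemma is therefore at most
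$$2^{-s}\sum_{z=b}^{s}\theta^z,\qquad\text{where }\theta=\frac{2\lambda s}{\nu-2}.$$
If $\theta\le1/2$, this is at most $2^{1-s}\theta^b=O(\nu^{-b})$, because $s^b2^{-s}$ is bounded. Otherwise $s>(\nu-2)/(4\lambda)$, and the bound $2^{-s}$ suffices. ∎

**The graphs $J_j$.** We use the following known fact. For each $b\ge3$ there is $\varepsilon>0$ such that a random $b$-regular graph has two properties with probability tending to one. It is $b$-connected (Wormald, 1981), and at least $\varepsilon|Z|$ edges leave each set $Z$ containing at most half of its vertices (Bollobás, 1988).

Let $m$ be large and even. Then $b(m-b+1)$ is even, so there is such a graph $F$ on $m-b+1$ vertices. Form $J_1$ by replacing one vertex $o$ of $F$ with a clique $K_1$ of $b$ vertices, each inheriting one edge of $o$. Thus $J_1$ is $b$-regular and has $m$ vertices.

For $2\le j\le r$, the graph $J_j$ consists of a clique $K_j$ on $2^{j-2}m$ vertices, a connected $(b-1)$-regular graph on $2^{j-2}m$ further vertices, and a perfect matching between the two parts.

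For every $j\ge1$, the graph $J_j$ has $2^{j-1}m$ vertices, and $J_j-K_j$ is connected. Every vertex outside $K_j$ has degree $b$. Every vertex of $K_j$ has exactly one neighbor outside $K_j$.

**Lemma 7.** *There is $\lambda=\lambda(b)$ such that every $J_j$ is $\lambda$-tight.*

*Proof.* Let $j\ge2$ and let $S$ separate $u$ from $v$. The component of one of them in $J_j-S$, say that of $u$, misses $K_j$. So $S$ contains the matching partner of $u$. For each of the other $b-1$ neighbors of $u$, it contains that neighbor or its partner. Allowing also for $v$, the set $S$ contains one of at most $2^b$ prescribed sets of size $b$.

Now let $j=1$. We first check that $J_1$ is $b$-connected. Any vertex $x\ne o$ has $b$ internally disjoint paths to $o$ in $F$. In $J_1$ these become $b$ paths from $x$ to $K_1$ that share only $x$. After fewer than $b$ vertices are deleted, every remaining vertex is therefore connected to what remains of the clique.

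Let $S$ separate $u$ from $v$. Of their two components in $J_1-S$, choose $Z$ with $|Z\setminus K_1|\le|V(F)|/2$. The set $\partial Z$ of its outside neighbors is contained in $S$ and separates $u$ from $v$. Hence $z=|\partial Z|\ge b$. Every edge of $F$ leaving $Z\setminus K_1$ ends in $\partial Z$ or at $o$, so
$$\varepsilon|Z\setminus K_1|\le b(z+1).$$
Thus $|Z|\le\gamma z$, where $\gamma=1+2b/\varepsilon$.

A connected set of size $p$ containing a given vertex is traced by a walk of length at most $2(p-1)$ from that vertex. For each $z$ there are consequently at most $2b^{2\gamma z}$ possibilities for $Z$. The sets $\partial Z$ form the required family. ∎

*Proof of Theorem 1(a).* We may assume $n=2^{r-1}m$. Other values of $n$ are handled by adding fewer than $2^r$ isolated vertices known to the algorithm.

**The random CG.** Set $P_r=V$. For $j=r,\dots,1$, choose a fresh uniform bijection $\varphi_j:V(J_j)\to P_j$, and put
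$$P_{j-1}=\varphi_j(K_j),\qquad L_j=P_j\setminus P_{j-1}.$$
Edges of $\varphi_j(J_j)$ inside $L_j$ become undirected edges of $G$. Edges between $P_{j-1}$ and $L_j$ become arrows into $L_j$. Finally, toss a fair coin $\beta$. It decides whether $G$ has on $P_0$ the complete undirected graph, or that graph with one prescribed edge removed.

The chain components are $P_0,L_1,\dots,L_r$. A vertex of $P_0$ has $r$ children and a boundary of size at most $b-1$. A vertex of $L_j$ has $r-j$ children and a boundary of size $b$. So all the degree restrictions hold.

Since $pa(L_j)=P_{j-1}$, the nonempty ancestral sets are exactly $P_0,\dots,P_r$, and
$$M(P_j)=\varphi_j(J_j)\qquad(j\ge1).$$
A test is thus decided in $M(P_j)$, where $j$ is the least index such that $P_j$ contains all its vertices.

**A simulated run.** Let $Q$ be the cost of the algorithm, and fix its random bits. In round $i$, answer "dependent" to every test whose vertices all lie in $P_{r-i}$, and answer the other tests truthfully. If the algorithm would exceed $Q$ tests or $r$ rounds, or has no defined next step, stop it with an arbitrary output.

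The simulated answers of rounds $1,\dots,i$ are determined by $\varphi_r,\dots,\varphi_{r-i+1}$. In particular, the simulated output does not depend on $\beta$. It is therefore correct with probability at most $1/2$.

Consider round $i$ and condition on $\varphi_r,\dots,\varphi_{r-i+2}$, an empty list when $i=1$. This fixes the tests of the round and the set $R=P_{r-i+1}$. By symmetry, each $\varphi_j$ with $1\le j\le r-i$ is a uniform injection into $R$, and $|R|\ge2|V(J_j)|$. Likewise, $P_0$ is a uniform $b$-subset of $R$.

A test of this round is answered wrongly only if, for some $j\le r-i$, it lies in $P_j$ and is a separation in $M(P_j)$. For $j\ge1$ this has probability $O(m^{-b})$, by Lemmas 6 and 7. For $j=0$ the vertices of the test must be exactly $P_0$, which has probability at most $1/\binom mb$.

The expected number of wrong answers is therefore $O(Qm^{-b})$. If there are none, the simulated run is the real run. Hence
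$$\tfrac23\le\tfrac12+O(Qm^{-b}),$$
and $Q=\Omega(n^b)$. ∎

*Proof of Theorem 1(b).* Choose a uniform set $P$ of $2k-2$ vertices. By a fair coin, put on $P$ one of two different undirected complete bipartite graphs with sides of size $k-1$. Join the other vertices in an undirected path, and give each vertex of $P$ its own child on that path. Since $k\ge3$, the degree is at most $k$.

A test with a vertex outside $P$ sees $P$ as a clique, so its answer does not depend on the coin. Both bipartite graphs are $(k-1)$-connected. A test that distinguishes them must therefore have at least $k+1$ vertices, all in $P$. For a fixed test this has probability at most $((2k-2)/n)^{k+1}$. So $2/3\le1/2+O(Qn^{-k-1})$. ∎

## Appendix B. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* By the hypotheses, $H$ is the skeleton of $G$.

Every complex is free. Indeed, conditioning on any of its inner vertices makes its two ends adjacent in the relevant moral graph.

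Conversely, consider an induced path from $u$ to $v$ that contains no complex. On this path, no arrow pointing toward $v$ is followed later by an arrow pointing toward $u$, since a closest such pair would bound a complex. So the path splits into an initial part whose arrows all point toward $u$ and a final part whose arrows all point toward $v$. It therefore lies in $An(\{u,v\})$, and every separating set meets it. Thus every free path contains a complex.

No complex contains another as a proper subpath. Hence the complexes are exactly the minimal free paths. ∎

From now on fix $y$ and write $Mb$ for $Mb_y$. For ancestral $A\ni y$, let $N_A$ be the set of neighbors of $y$ in $M(A)$. We call any such set a *blanket*. If $C(c)$ is the component of $c$, then
$$N_A=\Big(bd(y)\cup\bigcup_{c\in ch(y)\cap A}\big(\{c\}\cup pa(C(c))\big)\Big)\setminus\{y\}.\tag{1}$$
So $N_A$ depends only on $ch(y)\cap A$. Also, $A'\subseteq A$ implies $N_{A'}\subseteq N_A\cap A'$.

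**Lemma 8.** *(a) Let $W\subseteq V\setminus\{y\}$ and $A=An(W\cup\{y\})$. Then $N_A\cap W\subseteq Mb(W)$. If $N_A\subseteq W$, then $Mb(W)=N_A$.*

*(b) If $N$ is a blanket, then $N=N_{An(N^+)}=Mb(N)$.*

*Proof.* (a) All the tests defining $Mb(W)$ are decided in $M(A)$. There, $y$ cannot be separated from a neighbor, and its neighbors separate it from every other vertex.

(b) If $N=N_A$, then $An(N^+)\subseteq A$, and the two sets contain the same children of $y$. Apply (1) and then part (a). ∎

*Proof of Theorem 3.* No step refers to an ordering or makes a choice, so the algorithm is order independent. There are at most $n^{k-r+2}$ low-order tests. In round $i$, each $y$ computes at most $n^{i-1}$ sets $Mb(\cdot)$, so that round has at most $n^{i+1}$ further tests. This gives the stated cost.

By Theorem 2, it remains to prove (∗). List the children of $y$ as $c_1,\dots,c_h$ by nondecreasing rank, where $h\le r-1$. Let $N_j$ be the right side of (1) with the union taken over $c_1,\dots,c_j$. Then $N_h=Mb(V\setminus\{y\})$ and $N_0=bd(y)$. We claim that
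$$Mb(N_j\setminus\{c_j\})=N_{j-1}\qquad(1\le j\le h).$$
Put $W=N_j\setminus\{c_j\}$ and $A=An(W\cup\{y\})$.

**Case 1:** $j\ge2$ and $c_{j-1},c_j$ lie in the same component. Then $W=N_{j-1}\subseteq N_A$, and Lemma 8(a) gives $Mb(W)=W$.

**Case 2:** $j=1$ or $\rho(c_{j-1})<\rho(c_j)$. Every vertex of $W\cup\{y\}$ has rank less than $\rho(c_j)$. So the children of $y$ in $A$ are exactly $c_1,\dots,c_{j-1}$. Hence $N_A=N_{j-1}\subseteq W$, and Lemma 8(a) applies again.

The algorithm therefore computes $N_h,\dots,N_0$ within $h+1\le r$ rounds. Along this sequence it discards only children of $y$ and vertices that a test has separated from $y$. It ends at $bd(y)$, so (∗) holds. ∎

## Appendix C. Correctness of Algorithm 2

We need two lemmas before proving Theorem 4. In both, $N$ is a blanket of $y$ and $A=An(N^+)$, so that $N=N_A$. For $w\in N\setminus ad(y)$, put
$$X_w=\{x\in N^+:\ An(\{x\})\text{ contains a child of }w\}.$$
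All vertices of $X_w$ have rank greater than $\rho(w)$. In particular, $w\notin X_w$.

**Lemma 9.** *(a) If $w\in N\setminus ad(y)$ and $y\notin X_w$, then $X_w$ is effective.*

*(b) If $X$ is an inclusion-minimal effective set, then $\emptyset\ne X\subseteq ch(y)$, and $Mb(N\setminus X)$ is a blanket.*

*Proof.* (a) The set $A'=An(N^+\setminus X_w)$ contains no child of $w$, and hence no vertex of $X_w$. So $N_{A'}\subseteq N\setminus X_w$, and Lemma 8 gives $Mb(N\setminus X_w)=N_{A'}$. This set omits $w$, because $w$ is not adjacent to $y$ and has no child in $A'$.

(b) By Lemma 8(b), $X$ is nonempty. Put $A'=An(N^+\setminus X)$ and $X'=N\setminus A'$, so that $X'\subseteq X$. Then $An(N^+\setminus X')=A'$ and $N_{A'}\subseteq N\setminus X'$. Hence $Mb(N\setminus X')=N_{A'}$.

Since $X$ is effective, Lemma 8(a) shows that some vertex of $N\setminus X$ is outside $N_{A'}$. So $X'$ is effective too. By minimality $X=X'$, and $Mb(N\setminus X)$ is the blanket $N_{A'}$.

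Suppose $w\in X\setminus ch(y)$. Since $w\notin A'$ and $bd(y)\subseteq A'$, we have $w\notin ad(y)$. Each $x\in X_w$ has $w\in An(\{x\})$ and so lies outside $A'$. Thus $y\notin X_w$ and $X_w\subseteq X\setminus\{w\}$. By (a), this contradicts minimality. ∎

Call $N$ *shallow* if $An(N^+\setminus ch(y))$ contains no child of $y$.

**Lemma 10.** *If $N$ is not shallow, then one of the sets $X(w,W)$ defined in step 2 has size at most $k$ and contains an effective set.*

*Proof.* Since $N$ is not shallow, some vertex of $N^+\setminus ch(y)$ has rank greater than $\rho(y)$. This vertex lies in $N\setminus ad(y)$. Choose $w\in N\setminus ad(y)$ of largest rank, so that $\rho(w)>\rho(y)$. Put
$$B=\{v\in A:\rho(v)\le\rho(w)\},\qquad Y=N^+\setminus B.$$
Then $B$ is ancestral and contains $y$ and $w$, and $X_w\subseteq Y\subseteq ch(y)$. By Lemma 9(a), $X_w$ is effective. We will find a set $W$ considered in step 2 for which $X_w\subseteq X(w,W)\subseteq Y$.

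**Claim 1.** *Every component $C\subseteq A\setminus B$ satisfies $y\in pa(C)\subseteq N^+$.*

We use downward induction on rank. As $A=An(N^+)$, either $C$ meets $N^+$, or $C$ contains a parent of a later component of $A$. In the second case $C$ also meets $N^+$, by the induction hypothesis. So $C$ contains a vertex of $Y$, which is a child of $y$. Equation (1) now gives $pa(C)\subseteq N^+$.

**Claim 2.** *If $a$ and $v$ are joined in $M(An(N^+\cup\{v\}))$ by a walk avoiding $N^+$, then $D(a)\subseteq D(v)$.*

Let $x\in D(a)$. Then $a$ is joined to $x$ in $M(An(N^+\cup\{a,x\}))$ by a path avoiding $N^+\setminus\{x\}$. Both this path and the given walk lie in $M(An(N^+\cup\{v,x\}))$. Joining them shows that $x\in D(v)$.

**Claim 3.** *We have $|\mathcal D(w)|\le k$, and $D(a)\in\mathcal D(w)$ for every $a\in bd(w)\setminus N^+$.*

Every $a\in ad(w)\setminus N^+$ has $w\in D(a)$. Now let $v\notin N^+$ be any vertex with $w\in D(v)$. There is a path from $v$ to $w$ in $M(An(N^+\cup\{v\}))$ that meets $N^+$ only at $w$. Let $z$ be the vertex before $w$.

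If $z\in ad(w)$, put $a=z$. Otherwise $z$ and $w$ are parents of a component $C\subseteq An(N^+\cup\{v\})$, whose rank exceeds $\rho(w)$. Since $z\notin N^+$, Claim 1 shows that $C$ is disjoint from $A$, and so from $N^+$. In this case, continue the path from $z$ through $C$ to a child $a$ of $w$.

In both cases $a\in ad(w)\setminus N^+$, and $D(a)\subseteq D(v)$ by Claim 2. So every member of $\mathcal D(w)$ equals $D(a)$ for one of at most $k$ vertices $a$.

Next let $a\in bd(w)\setminus N^+$, so that $a\in A$. If $D(v)\subseteq D(a)$, then $v\in D(a)$. Hence $a$ and $v$ are joined in $M(An(N^+\cup\{v\}))$ by a path avoiding $N^+$. Claim 2 gives $D(a)\subseteq D(v)$, so $D(a)$ is minimal. This proves Claim 3.

Put $\mathcal E=\{D(a):a\in bd(w)\setminus N^+\}$ and $Z=N^+\cap\bigcup\mathcal E$.

**Claim 4.** *$Z\subseteq N\cap B$.*

By Claim 1, a vertex of $B\setminus N^+$ has no child in $A\setminus B$. All its neighbors in $M(A)$ therefore lie in $B$. Each $x\in Z$ is reached from $bd(w)\setminus N^+$ by a path in $M(A)$ that meets $N^+$ only at $x$. This path stays in $B$. Also $x\ne y$, because all neighbors of $y$ in $M(A)$ lie in $N$.

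**The choice of $W$.** Take $U\in\mathcal U$ that contains $bd(w)$ and misses $Y$. By Claims 3 and 4, step 2 considers the set
$$W=\big((N\cap U)\cup Z\big)\setminus\{w\},$$
and $W\subseteq B$.

Consider a path from $w$ to $y$ in $M(B)$. Since $w$ has no child in $B$, the second vertex $a$ of the path lies in $bd(w)$. In particular $a\ne y$. If $a\in N^+$, then $a\in W$. Otherwise, the first vertex of $N^+$ after $a$ lies in $D(a)$, and hence in $Z\setminus\{w\}\subseteq W$.

So $W$ separates $w$ from $y$ in $M(B)$. By (F1), $y\perp w\mid W\cup\{x\}$ for every $x\in(N\cap B)\setminus\{w\}$. Thus $X(w,W)\subseteq Y$, and its size is at most $k$.

Finally, let $x\in X_w$. Then $An(\{x\})$ contains a component with parent $w$. This component lies in $A\setminus B$, so $y$ is also its parent by Claim 1. Conditioning on $x$ therefore makes $y$ and $w$ adjacent in the moral graph. Hence $x\in X(w,W)$. ∎

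*Proof of Theorem 4.* By Theorem 2, correctness reduces to (∗). Let $y$ have at most $r-1$ children.

The initial set $N=N_V$ is a blanket. In steps 1 and 3, the family of candidate sets $X$ is closed under taking subsets. So each chosen $X$ is inclusion-minimal among all effective sets. By Lemma 9, $N$ remains a blanket. Moreover, every vertex outside $N^+$ is a child of $y$ or has been separated from $y$.

A stage that ends in step 1 takes one round and removes at least one child. A stage that succeeds in step 3 takes three rounds. It removes at least three children, since step 1 found no smaller effective set. At the start of every stage, therefore,
$$(\text{rounds used})+|N\cap ch(y)|\le1+|ch(y)|\le r.\tag{2}$$

Ignore the limit of $r$ rounds for a moment. By Lemma 10, every stage that starts with a non-shallow blanket succeeds. So a shallow blanket $N$ is reached, and by (2) this happens within $r$ rounds. If $N\subseteq ad(y)$, we are done.

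Otherwise $N$ contains a child of $y$, by (1), and so by (2) a round remains. Let $v\in N\setminus ad(y)$. As $y$ has a child, $|bd(y)\cup\{v\}|\le k$. Some $U\in\mathcal U$ therefore contains $bd(y)\cup\{v\}$ and misses $ch(y)$. Since $N$ is shallow, $An((N\cap U)\cup\{y\})$ contains no child of $y$. Lemma 8 gives $Mb(N\cap U)=bd(y)$. So step 1 of the next stage separates $y$ from $v$, which proves (∗).

For one vertex and one stage, the three steps make $O(n^3+|\mathcal U|n)$, $O(2^k|\mathcal U|n^2)$ and $O(4^k|\mathcal U|n^2)$ tests, respectively. There are $n$ vertices, each with at most $r-1\le k$ stages, and $|\mathcal U|=O(k4^k\log n)$. Adding the low-order tests gives the stated bound. ∎

## References

- E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. *STOC*, 2018.
- B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9, 1988.
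- D. Choo and K. Shiragur. Adaptivity complexity for causal graph discovery. arXiv:2306.05781, 2023.
- D. Colombo and M. H. Maathuis. Order-independent constraint-based causal structure learning. *JMLR*, 15, 2014.
- M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.
- M. Frydenberg. The chain graph Markov property. *Scandinavian Journal of Statistics*, 17, 1990.
- M. A. Javidian, M. Valtorta, and P. Jamshidi. Learning LWF chain graphs: an order independent algorithm. arXiv:2005.14037, 2020a.
- M. A. Javidian, M. Valtorta, and P. Jamshidi. Learning LWF chain graphs: a Markov blanket discovery approach. *UAI*, 2020b.
- R. M. Karp, E. Upfal, and A. Wigderson. The complexity of parallel search. *Journal of Computer and System Sciences*, 36, 1988.
- T. Korhonen, F. V. Fomin, and P. Parviainen. Structural perspective on constraint-based learning of Markov networks. *AISTATS*, 2024.
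- S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.
- S. L. Lauritzen and N. Wermuth. Graphical models for associations between variables, some of which are qualitative and some quantitative. *Annals of Statistics*, 17, 1989.
- Z. Ma, X. Xie, and Z. Geng. Structural learning of chain graphs via decomposition. *JMLR*, 9, 2008.
- D. Margaritis and S. Thrun. Bayesian network induction via local neighborhoods. *NIPS*, 1999.
- E. Mokhtarian, S. Akbari, A. Ghassami, and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992, 2021.
- M. Naor, L. J. Schulman, and A. Srinivasan. Splitters and near-optimal derandomization. *FOCS*, 1995.
- J.-P. Pellet and A. Elisseeff. Using Markov blankets for causal structure learning. *JMLR*, 9, 2008.
- J. M. Peña. Faithfulness in chain graphs: the Gaussian case. *AISTATS*, 2011.
- J. Ramsey, P. Spirtes, and J. Zhang. Adjacency-faithfulness and conservative causal inference. *UAI*, 2006.
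- M. Studený. A recovery algorithm for chain graphs. *International Journal of Approximate Reasoning*, 17, 1997.
- N. C. Wormald. The asymptotic connectivity of labelled regular graphs. *Journal of Combinatorial Theory, Series B*, 31, 1981.
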